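\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hp}{\mathbb{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Rate curves of two-timescale gradient descent ascent:\\
Green potentials and the limits of tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a convex-concave quadratic game, the exponential rate of gradient
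descent-ascent (GDA) is a function of the ratio of the two learning rates. We
determine which functions occur. Up to locally uniform limits, they are exactly
the continuous Green potentials of the half-Laplacian on the half-line, boundary
terms included. Linearized mean-field GDA produces the same class, already on the
circle. In particular, every finite table of positive rates is realized by some
quadratic game. Tuning the ratio is nevertheless subject to universal limits. For
a fixed total learning rate, the equal split achieves at least the mean rate of
an arcsine-distributed split, and the splits that gain a factor $\kappa$ have
probability $O(e^{-\kappa})$, in every dimension. For players of dimensions $n$
and $m$ we prove a sharp Harnack inequality, which shows that the supremum of the
gain over the equal split is $2\min\{n+m,2n+1,2m+1\}$.
\end{abstract}

\section{Introduction}
The simplest method for a min-max problem
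\[
 \min_{x}\max_{y}K(x,y)
\]
lets $x$ descend and $y$ ascend along the gradient of $K$. The two players need
not use the same learning rate. Unequal rates are common in adversarial training
\cite{heusel}, and they underlie many convergence guarantees, both for pure
strategies \cite{fiez,li} and for mixed strategies \cite{lu}. The ratio $\eta$ of
the learning rates is therefore a basic parameter of the method.

An and Lu \cite{anlu} studied the effect of $\eta$ on the continuous-time
dynamics. For quadratic games satisfying suitable coercivity assumptions, they
used hypocoercivity in the regimes $\eta\ll1$ and $\eta\gg1$ to obtain a decay
rate of order $\min\{\sqrt\eta,1/\sqrt\eta\}$ in rescaled time. They also plotted
the true rate against $\eta$ for a random game, and argued that one should take
$\eta$ of order one.

Such estimates describe the two ends of the plotted curve but say little about
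its shape. They do not tell us whether it has a single peak, whether the rate at
one ratio constrains the rate at another, or how much a search over $\eta$ can
gain. All of these are contained in the following inverse problem.
\begin{center}
\textit{Which functions of $\eta$ are the convergence rate of GDA on some game?}
\end{center}
We solve it, up to locally uniform limits, for convex-concave quadratic games and
for the linearization of mean-field games at equilibrium.

\subsection{Our contributions}
\begin{itemize}
\item We identify the closure of the set of rate curves of quadratic games with
an explicit convex cone of Green potentials (Theorem~\ref{thm:main}). The whole
cone is already generated by games in which one player has no curvature. A rate
curve can have any number of peaks, and can take arbitrary positive values at
finitely many ratios (Corollary~\ref{cor:table}).

\item We derive dimension-free limits on tuning (Theorem~\ref{thm:free}). These
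are a lower bound of the shape found in \cite{anlu}, valid at all ratios with an
optimal constant, an exponential bound on the width of peaks, and a sharp bound
on the area under the curve.

\item We prove a sharp Harnack inequality between the rates at two ratios
(Theorem~\ref{thm:harnack}). Its constant is governed by the dimension of the
\emph{smaller} player. The proof rests on a comparison between eigenvalues and
singular values of saddle point matrices (Lemma~\ref{lem:count}).

\item We show that the local rate curves of entropy-regularized mean-field GDA
have the same closure (Theorem~\ref{thm:mf}). The dimension-free limits therefore
hold for them too.
\end{itemize}

\subsection{Related works}
\paragraph{Rates for two-timescale GDA.}
Fiez and Ratliff \cite{fiez} studied stability at finite timescale separation.
Li et al.\ \cite{li} found the ratio that is needed in the worst case over a class
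of nonconvex problems. Wang and Chizat \cite{wc23} expanded the rate when the
interaction dominates the curvature, and \cite[Appendix A]{anlu} treats that
expansion by averaging. We use the same regime as one step of our construction.
Mean-field GDA is locally exponentially stable \cite{seo,wc26}, although global
convergence can fail \cite{mourrat}. For every ratio, \cite{wc26} bounds the local
rate from below in terms of the Poincar\'e constants of the equilibrium, and
\cite{anwang} treats equilibria without a spectral gap. We know of no earlier
description of the possible rate curves.

\paragraph{Dependence of decay on damping.}
Changing $\eta$ changes the dissipative part of a linear system and keeps its
conservative part. Roschkowski and Gernandt \cite{rg} compare the decay of two such
systems. Their bound loses a factor that depends on the prefactor in the decay
estimate, whereas our comparison involves only the rates and the dimensions.
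Klein \cite{klein} showed that doubling the damping of a vectorial wave equation
can lower the rate, and can also more than double it. Our extremal games use
rank-one damping to create a single Jordan block, a mechanism known from
Veseli\'c \cite{veselic}; see also \cite{blo}.

\paragraph{Potential theory of spectra.}
We use Vesentini's theorem on the subharmonicity of the spectral radius
\cite{vesentini}. Subharmonicity is a classical source of performance limits in
control \cite{bd}, and our area bound is analogous to Fano's bound for impedance
matching \cite{fano}. The Schwarz lemma of Nokrane and Ransford \cite{nr} implies
our Harnack inequality with the total dimension $n+m$ in the constant. The
improvement to $2\min\{n,m\}+1$ uses the indefinite symmetry of GDA. The index of
such a symmetry is also known to control eigenvalue counts in real intervals
\cite{philipp} and Kreiss-type bounds \cite{nguyen}.

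\paragraph{Organization}
Section~\ref{sec:setup} defines rate curves and summarizes the results.
Section~\ref{sec:char} characterizes them for quadratic games, and
Section~\ref{sec:tune} proves the limits on tuning. Section~\ref{sec:mf} treats
mean-field games, using a spectral construction given in Appendix~\ref{app}.

\section{Setup and main results}\label{sec:setup}
Let $\Hp=\{z\in\mathbb C:\Re z>0\}$. For a square matrix $X$, let $\alpha(X)$ be
the least real part of an eigenvalue. Eigenvalues are counted with algebraic
multiplicity. Closures of sets of functions on $(0,\infty)$ refer to locally
uniform convergence.

\subsection{Finite dimensional quadratic games}
A \emph{game} is a triple $(Q,P,R)$ of real matrices, with $Q,R$ symmetric
positive semidefinite of sizes $n,m\ge1$. Its payoff is
$K(x,y)=\frac12x^\top Qx+x^\top Py-\frac12y^\top Ry$. With learning rates
$\eta_x,\eta_y>0$, GDA reads
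\begin{equation}\label{eq:gda}
 \dot x=-\eta_x(Qx+Py),\qquad \dot y=\eta_y(P^\top x-Ry).
\end{equation}
Put $\eta=\eta_y/\eta_x$ and $\tau=\sqrt\eta$. The vector
$\phi=(x/\sqrt{\eta_x},y/\sqrt{\eta_y})$ satisfies
\[
 \dot\phi=-\sqrt{\eta_x\eta_y}\,A(\tau)\phi,\qquad
 A(\tau)=\begin{bmatrix}Q/\tau&P\\-P^\top&\tau R\end{bmatrix}.
\]
The exact exponential rate of \eqref{eq:gda} is thus
\[
 \mu(\eta_x,\eta_y)=\sqrt{\eta_x\eta_y}\;r(\tau),\qquad
 r(\tau):=\alpha(A(\tau)).
\]
We call the continuous function $r$ the \emph{rate curve} of the game. It is the
quantity plotted in \cite[Figure 1]{anlu}. At a saddle point of a smooth
convex-concave payoff, it gives the rate of the linearized dynamics.

Four operations on games will be used. Multiplying $(Q,P,R)$ by $c>0$ multiplies
$r$ by $c$. The game $(\sigma Q,P,R/\sigma)$ has curve $r(\tau/\sigma)$. The game
$(R,-P^\top,Q)$, in which the players are exchanged, has curve $r(1/\tau)$.
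Finally, the curve of a direct sum is the minimum of the curves.

The Green function of $\Hp$, restricted to the positive axis, is
\[
 G(\tau,s)=\log\Big|\frac{\tau+s}{\tau-s}\Big|
 =2\artanh\min\Big\{\frac\tau s,\frac s\tau\Big\}.
\]
Let $\cG$ be the cone of continuous functions $f:(0,\infty)\to[0,\infty)$ of the
form
\begin{equation}\label{eq:cone}
 f(\tau)=a\tau+\frac b\tau+\int_{(0,\infty)}G(\tau,s)\,\nu(ds),
\end{equation}
where $a,b\ge0$ and $\nu$ is a nonnegative Borel measure. Our main result
(Theorem~\ref{thm:main}) is
\[
 \overline{\{\text{rate curves}\}}=\cG .
\]
In the variable $\eta$, the kernel $G/\pi$ is the Green function of
$(-\Delta)^{1/2}$ on the half-line, and the functions $\eta^{\pm1/2}$ appearing in
the bound of \cite{anlu} are its two Martin kernels. The proofs do not use this
interpretation.

To compare ratios fairly we fix $\eta_x+\eta_y=1$. Writing
$(\eta_x,\eta_y)=(\cos^2\theta,\sin^2\theta)$, we set
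\begin{equation}\label{eq:gamma}
 \gamma(\theta)=\sin\theta\cos\theta\;r(\tan\theta),\qquad
 \bar\gamma=\frac2\pi\int_0^{\pi/2}\gamma(\theta)\,d\theta .
\end{equation}
Thus $\gamma(\theta)$ is the rate of the split $\theta$, and $\bar\gamma$ is the
mean rate when $\eta_y$ has the arcsine law. With $d=\min\{n+m,2n+1,2m+1\}$,
Section~\ref{sec:tune} gives
\[
 \mu(\eta_x,\eta_y)\ge2\bar\gamma\min\{\eta_x,\eta_y\},\qquad
 \bar\gamma\le\gamma(\pi/4),\qquad
 \sup_\theta\gamma(\theta)\le2d\,\gamma(\pi/4).
\]
None of the constants can be improved.

\subsection{Infinite dimensional continuous games}
Let $\mathcal X,\mathcal Y$ be flat tori, let $K$ be smooth on
$\mathcal X\times\mathcal Y$, and let $\beta>0$. No convexity is assumed.
Mean-field GDA is the system
\begin{equation}\label{eq:mf}
\begin{aligned}
 \partial_tp&=\eta_x\Big(\nabla\cdot\Big(p\,\nabla\!\int K(\cdot,y)q(y)\,dy\Big)
 +\beta^{-1}\Delta p\Big),\\
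 \partial_tq&=\eta_y\Big(-\nabla\cdot\Big(q\,\nabla\!\int K(x,\cdot)p(x)\,dx\Big)
 +\beta^{-1}\Delta q\Big).
\end{aligned}
\end{equation}
By \cite[Theorem 4]{domingo}, the mixed Nash equilibrium is the unique pair of
probability densities with
\begin{equation}\label{eq:mne}
 p^*\propto\exp\Big(-\beta\int K(\cdot,y)q^*(y)\,dy\Big),\qquad
 q^*\propto\exp\Big(\beta\int K(x,\cdot)p^*(x)\,dx\Big).
\end{equation}
The linearization of \eqref{eq:mf} at $(p^*,q^*)$ has the form \eqref{eq:gda} in a
Hilbert space, so it defines a \emph{local rate curve}. Theorem~\ref{thm:mf} states
that these curves also have closure $\cG$.

\section{Rate curves of quadratic zero-sum games}\label{sec:char}
We first absorb the boundary terms of \eqref{eq:cone} into the kernel. Set
\[
 g(\tau,s)=\tfrac12(s+s^{-1})\,G(\tau,s),\qquad
 g(\tau,0)=1/\tau,\qquad g(\tau,\infty)=\tau .
\]
Then $g:(0,\infty)\times[0,\infty]\to(0,\infty]$ is continuous. Since
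$\artanh t\ge t$,
\begin{equation}\label{eq:glow}
 g(\tau,s)\ge\min\{\tau,1/\tau\}.
\end{equation}
Formula \eqref{eq:cone} becomes $f=g\omega:=\int g(\cdot,s)\,\omega(ds)$ for a
nonnegative measure $\omega$ on $[0,\infty]$. By \eqref{eq:glow}, its mass
satisfies $|\omega|\le f(1)$.

For $\tau=\tan(u/2)$ and $s=\tan(v/2)$ with $u,v\in(0,\pi)$, we have
$g=G/\sin v$ and
\begin{equation}\label{eq:trig}
 G(\tau,s)=\log\frac{\sin\frac{u+v}2}{|\sin\frac{u-v}2|}
 =2\sum_{k\ge1}\frac{\sin ku\,\sin kv}{k}.
\end{equation}
The first Fourier coefficient, and a direct integration when $s\in\{0,\infty\}$,
give
\begin{equation}\label{eq:mass}
 \frac1\pi\int_0^\pi g\big(\tan\tfrac u2,s\big)\sin u\,du=1,\qquad s\in[0,\infty].
\end{equation}

\begin{lemma}\label{lem:cone}
\begin{enumerate}
\item[(a)] If $h\ge0$ is superharmonic on $\Hp$ and its restriction to
$(0,\infty)$ is finite and continuous, then this restriction belongs to $\cG$.
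\item[(b)] The cone $\cG$ is closed.
\item[(c)] Let $f\in\cG$, let $I\subset(0,\infty)$ be a compact interval, and let
$\tau_0\in I$ and $\eps>0$. There are integers $N,k\ge1$ and points $s_j>0$ such
that $f_0=\frac1N\sum_{j=1}^kG(\cdot,s_j)$ satisfies
\begin{equation}\label{eq:touch}
 f_0>f-\eps\ \text{ on }I,\qquad f_0(\tau_0)<f(\tau_0)+\eps .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The Riesz representation in the half-plane \cite{ag} gives $a\ge0$ and
nonnegative measures $\nu_1,\nu_2$ with
\[
 h(z)=a\Re z+\int_\R\frac{\Re z}{|z-it|^2}\,\nu_1(dt)
 +\int_\Hp\log\Big|\frac{z+\bar w}{z-w}\Big|\,\nu_2(dw).
\]
By Tonelli's theorem, it suffices to write each kernel at $z=\tau>0$ in the form
\eqref{eq:cone}. For $t=0$ the kernel is $1/\tau$, and for real $w$ it is
$G(\tau,w)$. For $t\ne0$, a dilation of \eqref{eq:mass} gives
\[
 \frac{\tau}{\tau^2+t^2}=\int_0^\infty G(\tau,s)\frac{2|t|s}{\pi(s^2+t^2)^2}\,ds .
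\]
For nonreal $w$, apply the Poisson formula
$\log|x-w|=\frac{|\Im w|}\pi\int_\R\frac{\log|x-s|}{|s-w|^2}\,ds$ at $x=\pm\tau$
and subtract. This yields
\[
 \log\Big|\frac{\tau+\bar w}{\tau-w}\Big|
 =\frac{|\Im w|}{\pi}\int_0^\infty G(\tau,s)
 \Big(\frac1{|s-w|^2}-\frac1{|s+w|^2}\Big)ds,
\]
and the density is positive because $\Re w>0$.

(b) If $\omega_j\to\omega$ weakly on $[0,\infty]$, then
\begin{equation}\label{eq:weak}
 \liminf_j g\omega_j(\tau_j)\ge g\omega(\tau)\ \text{ whenever }\tau_j\to\tau,
 \qquad \int_Ig\omega_j\to\int_Ig\omega
\end{equation}
for every compact interval $I$. The first statement follows by truncating $g$.
The second holds because $s\mapsto\int_Ig(\tau,s)\,d\tau$ is finite and continuous
on $[0,\infty]$.

Now let $g\omega_j\in\cG$ converge to $f$. The masses $|\omega_j|$ are bounded, so
we may assume $\omega_j\to\omega$ weakly. By \eqref{eq:weak}, $g\omega\le f$
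everywhere, with equality almost everywhere. Fix $\tau$. The mean of
$-\log|\cdot-s|$ over an interval centered at $\tau$ is at most
$-\log|\tau-s|+C$, with $C$ absolute. Together with \eqref{eq:glow}, this bounds
the mean of $g(\cdot,s)$ over $[\tau-\delta,\tau+\delta]$ by $C_\tau g(\tau,s)$,
for all $s$ and all $\delta<\tau/2$. Since $g\omega(\tau)<\infty$, dominated
convergence shows that the means of $g\omega$ tend to $g\omega(\tau)$ as
$\delta\to0$. They are also the means of $f$, so $g\omega(\tau)=f(\tau)$.

(c) Write $f=g\omega$. Choose nonzero measures $\omega_j\to\omega$, finitely
supported in $(0,\infty)$, such that each $f_j=g\omega_j$ is a positive rational
combination of functions $G(\cdot,s)$. Let $I'$ be a compact interval containing
$I$ in its interior. By \eqref{eq:weak} and the continuity of $f$, we have
$\liminf_j\min_{I'}(f_j-f)\ge0$ and $\int_{I'}(f_j-f)\to0$. Hence $f_j\to f$ in
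$L^1(I')$. Along a subsequence there are therefore points $\tau_j\to\tau_0$ with
$f_j(\tau_j)\to f(\tau_0)$. For large $j$, the function
$f_0(\tau)=f_j(\tau\tau_j/\tau_0)$ satisfies \eqref{eq:touch}. It has the required
form because $G(c\tau,s)=G(\tau,s/c)$ and the $s_j$ may repeat.
\end{proof}

Let $\cC$ be the closure of the set of rate curves of games with $Q=0$. The next
lemma shows that such games can imitate any holomorphic family of accretive
matrices. The elimination of auxiliary variables in its second part is borrowed
from passive network synthesis.

\begin{lemma}\label{lem:real}
Let $F:\Hp\to\mathbb C^{k\times k}$ be holomorphic with $F+F^*\succeq0$. Then the
function $\tau\mapsto\alpha(F(\tau))$ belongs to $\cC$.
\end{lemma}
\begin{proof}
All limits below are locally uniform in $\tau>0$ and $\zeta\in\mathbb C$.

\textbf{Part 1: $F(z)=zB+iH$ with $B\succeq0$ and $H$ Hermitian.}
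For real $X_1,X_2$, the matrix
$\bigl[\begin{smallmatrix}X_1&-X_2\\X_2&X_1\end{smallmatrix}\bigr]$ is conjugate,
by a fixed unitary matrix, to $(X_1+iX_2)\oplus(X_1-iX_2)$. Replacing $B$ and $H$
by these real forms turns $F$ into a conjugate of $F\oplus F^\top$, which leaves
$\alpha(F)$ unchanged. So we may assume that $B$ and $H$ are real symmetric, and
we still call their size $k$.

Consider the game $Q=0$, $P=MI+H$, $R=2B$ with $M$ large. In the coordinates
$(y+ix,\,y-ix)$, its matrix $A(\tau)$ becomes
\[
 \begin{bmatrix}\tau B+iH+iM&\tau B\\ \tau B&\tau B-iH-iM\end{bmatrix}.
\]
Dividing the last $k$ rows by $-2iM$, we find
\[
 (-2iM)^{-k}\det\big(A(\tau)-iM-\zeta\big)\longrightarrow\det(F(\tau)-\zeta)
 \qquad(M\to\infty).
\]
By Hurwitz's theorem, $k$ eigenvalues of $A(\tau)$ are those of $iM+F(\tau)$ up to
$o(1)$. Since $A(\tau)$ is real, the other $k$ are their complex conjugates. Hence
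$r(\tau)\to\alpha(F(\tau))$.

\textbf{Part 2: $F(z)=iH+C(z-i\Theta)^{-1}C^*$ with $H$ Hermitian and $\Theta$
real diagonal of size $\ell$.} The family
\[
 X_M(z)=\begin{bmatrix}iH&MC\\-MC^*&M^2(z-i\Theta)\end{bmatrix}
\]
is covered by Part 1. Taking a Schur complement,
\[
 \frac{\det(X_M(\tau)-\zeta)}{\det(M^2(\tau-i\Theta)-\zeta)}
 =\det\big(iH-\zeta+C(\tau-i\Theta-M^{-2}\zeta)^{-1}C^*\big)
 \longrightarrow\det(F(\tau)-\zeta).
\]
So $k$ eigenvalues of $X_M(\tau)$ converge to those of $F(\tau)$. Since
$M^{-2}X_M(\tau)\to0\oplus(\tau-i\Theta)$, the other $\ell$ eigenvalues have real
parts $M^2(\tau+o(1))$. Hence $\alpha(X_M(\tau))\to\alpha(F(\tau))$.

\textbf{Part 3: general $F$.} The matrix Herglotz theorem \cite{gt} gives a
Hermitian $H$ and a finite positive semidefinite matrix measure $\Sigma$ such that
\[
 F(z)=iH+\int_{\R\cup\{\infty\}}\frac{1-itz}{z-it}\,\Sigma(dt),
\]
where the kernel equals $z$ at $t=\infty$. Approximating $\Sigma$ weakly by
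measures with finite support in $\R$ approximates $F$ locally uniformly. Since
$\frac{1-itz}{z-it}=\frac{1+t^2}{z-it}-it$, the approximants are covered by Part 2.
\end{proof}

\begin{thm}\label{thm:main}
The rate curve of every game belongs to $\cG$. Conversely, every function in $\cG$
is a locally uniform limit of rate curves of games with $Q=0$.
\end{thm}
\begin{proof}
The matrix $A(z)$ is holomorphic on $\Hp$, and
\begin{equation}\label{eq:accr}
 A(z)+A(z)^*=2\diag\big(\Re(1/z)\,Q,\ \Re(z)\,R\big)\succeq0 .
\end{equation}
Thus $\alpha(A(z))\ge0$. Vesentini's theorem \cite{vesentini} states that the
logarithm of the spectral radius of a holomorphic matrix function is subharmonic.
Applied to $e^{-A(z)}$, it shows that $\alpha(A(z))$ is superharmonic.
Lemma~\ref{lem:cone}(a) now gives $r\in\cG$.

For the converse, fix $f\in\cG$, a compact interval $I$ and $\eps>0$. Given
$\tau_0\in I$, take $f_0=\frac1N\sum_{j\le k}G(\cdot,s_j)$ from
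Lemma~\ref{lem:cone}(c), and put $b_j(z)=(z-s_j)/(z+s_j)$. For $\ell\ge k$, let $U$
be the cyclic shift matrix of size $\ell$, and define
\[
 T(z)=U\diag\big(b_1(z)^2,\dots,b_k(z)^2,1,\dots,1\big),\qquad
 F(z)=c\,(I-T(z)),\qquad c=\frac{\ell}{2N}.
\]
We have $\|T(z)\|\le1$ on $\Hp$, so Lemma~\ref{lem:real} applies to $F$. The
eigenvalues of $T(\tau)$ are the $\ell$-th roots of the nonnegative number
$\prod_jb_j(\tau)^2=e^{-2Nf_0(\tau)}$. Therefore
\[
 \alpha(F(\tau))=c\,\big(1-e^{-f_0(\tau)/c}\big).
\]
These continuous functions belong to $\cC$ and increase to $f_0$ as
$\ell\to\infty$. By compactness of $I$, they satisfy both inequalities in
\eqref{eq:touch} for large $\ell$.

Hence there is a game with $Q=0$ whose curve exceeds $f-\eps$ on $I$ and is less
than $f+\eps$ in a neighborhood of $\tau_0$. Finitely many of these neighborhoods
cover $I$. The direct sum of the corresponding games has $Q=0$ and $|r-f|<\eps$ on
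$I$.
\end{proof}

\begin{cor}\label{cor:table}
For any distinct $\tau_1,\dots,\tau_k>0$ and any $v_1,\dots,v_k>0$, there is a game
with $r(\tau_i)=v_i$ for all $i$.
\end{cor}
\begin{proof}
The functions $\min\{G(\cdot,\tau_j)/M,1\}$ belong to $\cG$ by
Lemma~\ref{lem:cone}(a). Their values at $\tau_i$ tend to $\delta_{ij}$ as
$M\to\infty$. So any prescribed positive values at the $\tau_i$ are taken by a
positive combination of them, for $M$ large. For each $j$, prescribe $v_j$ at
$\tau_j$ and $2v_i$ at the other points. Approximating by a game and multiplying it
by a constant close to one, we obtain $r(\tau_j)=v_j$ and $r(\tau_i)>v_i$ for
$i\ne j$. Take the direct sum over $j$.
\end{proof}

\begin{remark}
The rate therefore need not be unimodal in $\eta$, however time is normalized.
Without further information on the game, the rates on a finite grid of ratios give
no positive lower bound and no upper bound for the rate at another ratio.
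\end{remark}

\section{Tuning the learning rate ratio}\label{sec:tune}
Although finitely many values of $r$ are unconstrained, the curve as a whole is
restricted. We begin with the games that will be extremal. Put
\[
 \rho_d(\tau)=\tanh\frac{G(\tau,1)}{2d},\qquad \rho_d(1)=1 .
\]

\begin{lemma}\label{lem:ext}
For each integer $d\ge2$, there is a game with $n=\lfloor d/2\rfloor$ and
$m=\lceil d/2\rceil$ such that $r\ge\rho_d$, with equality whenever
$(-1)^d(\tau-1)\ge0$. Its direct sum with the exchanged game has rate curve
$\rho_d$.
\end{lemma}
\begin{proof}
Let $\chi_\pm(\lambda)=\frac12[(\lambda+1)^d\pm(\lambda-1)^d]$. The zeros of
$\chi_+$ are $i\xi_j$, where $\xi_j=\cot\frac{(2j-1)\pi}{2d}$ for $1\le j\le d$.
Computing residues gives
\[
 \frac{\chi_-(\lambda)}{\chi_+(\lambda)}
 =\frac1d\sum_{j=1}^d\frac{1+\xi_j^2}{\lambda-i\xi_j}
 =\sum_{j=1}^m\frac{v_j^2\lambda}{\lambda^2+\xi_j^2},
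\]
where $v_j^2=2(1+\xi_j^2)/d$ for $j\le n$, and $v_m^2=1/d$ if $d$ is odd. Take
$Q=0$ and $R=vv^\top$, and let $P_{jj}=\xi_j$ for $j\le n$ be the only nonzero
entries of $P$. The formula for a rank-one update of a determinant gives
\[
 \det(\lambda+A(\tau))=\lambda^n\det\big(\lambda+\lambda^{-1}P^\top P
 +\tau vv^\top\big)=\chi_+(\lambda)+\tau\chi_-(\lambda).
\]
The eigenvalues of $A(\tau)$ are therefore $\zeta=(1-w)/(1+w)$, where
$w^d=(-1)^d(\tau-1)/(\tau+1)$. We have $\Re\zeta\ge(1-|w|)/(1+|w|)=\rho_d(\tau)$,
with equality if $w\ge0$. The last assertion follows from
$\rho_d(1/\tau)=\rho_d(\tau)$.
\end{proof}

\subsection{Dimension-free bounds}
For any $r\in\cG$, we define $\gamma$ and $\bar\gamma$ by \eqref{eq:gamma}.

\begin{thm}\label{thm:free}
Let $r\in\cG$ be not identically zero.
\begin{enumerate}
\item[(a)] For all $\tau>0$, we have $r(\tau)\ge2\bar\gamma\min\{\tau,1/\tau\}$.
In particular, $\gamma(\pi/4)\ge\bar\gamma>0$.
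\item[(b)] If $\theta$ is uniform on $(0,\pi/2)$, then
$\mathbb P\big(\gamma(\theta)\ge\kappa\bar\gamma\big)\le2e^{3-\kappa}$ for all
$\kappa>0$.
\item[(c)] If $\lambda_0=\liminf_{\tau\to0}r(\tau)/\tau$ and
$\lambda_\infty=\liminf_{\tau\to\infty}\tau r(\tau)$ are finite, then
\[
 \int_0^\infty r(\tau)\,\frac{d\tau}\tau\le\frac{\pi^2}{4}
 \sqrt{\lambda_0\lambda_\infty}.
\]
\end{enumerate}
Among rate curves of games, the constant in \textup{(a)} is optimal for each
$\tau$, the bound in \textup{(b)} is optimal for large $\kappa$ up to an absolute
factor, and the constant in \textup{(c)} is optimal.
\end{thm}
\begin{proof}
(a) Write $r=g\omega$. Since $2\gamma(u/2)=r(\tan\frac u2)\sin u$, identity
\eqref{eq:mass} gives $|\omega|=2\bar\gamma$. Now apply \eqref{eq:glow}.

(b) By the same computation, $\gamma(u/2)/\bar\gamma$ is the average, under the
probability measure $\omega/|\omega|$, of
\[
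 k(u,v)=g\big(\tan\tfrac u2,\tan\tfrac v2\big)\sin u,\qquad v\in[0,\pi].
\]
For $0<v<\pi$ and $u\ne v$, put $S=\sin\frac{u+v}2$ and $D=|\sin\frac{u-v}2|$.
Then $\sin u\sin v=S^2-D^2$, $\sin u\le S+D$ and $D\ge|u-v|/\pi$. By
\eqref{eq:trig} and $\log x\le x-1$,
\[
 k(u,v)=\frac{\sin^2u}{S^2-D^2}\log\frac SD\le\frac{S+D}{S-D}\log\frac SD
 \le2+\log\frac SD\le2+\log\frac\pi{|u-v|}.
\]
The final bound also holds for $v\in\{0,\pi\}$, where $k=1\pm\cos u$. Let
$E=\{u:\gamma(u/2)\ge\kappa\bar\gamma\}$ and suppose $|E|>0$. The integral of the
bound over a set of measure $|E|$ is largest for an interval centered at $v$. Hence
$\kappa|E|\le|E|\,(3+\log(2\pi/|E|))$, which is $|E|/\pi\le2e^{3-\kappa}$.

(c) Finiteness of $\lambda_0$ and $\lambda_\infty$ forces $a=b=0$ in
\eqref{eq:cone}. Fatou's lemma gives $2\int s^{-1}d\nu\le\lambda_0$ and
$2\int s\,d\nu\le\lambda_\infty$. By Cauchy--Schwarz,
$|\nu|\le\frac12\sqrt{\lambda_0\lambda_\infty}$. It remains to use
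\[
 \int_0^\infty G(\tau,s)\,\frac{d\tau}\tau=4\int_0^1\frac{\artanh t}{t}\,dt
 =\frac{\pi^2}2 .
\]

For optimality in (a), use the decoupled games with curves $\min\{\tau,M/\tau\}$
and $\min\{M\tau,1/\tau\}$, for which $2\bar\gamma\to1$ as $M\to\infty$. For (b) and
(c), use the rate curves $2d\rho_d$, which increase to $G(\cdot,1)$ as
$d\to\infty$. The limit has
$\gamma(u/2)/\bar\gamma=k(u,\pi/2)=-\log|u-\pi/2|+O(1)$ near $u=\pi/2$, so it
exceeds $\kappa$ on a set of measure at least $ce^{-\kappa}$. Finally, these curves
have $\lambda_0=\lambda_\infty=2$, and their areas tend to $\pi^2/2$.
\end{proof}

\begin{remark}
Part (a) gives a rate of the shape in \cite{anlu} for all $\eta$, as soon as GDA
converges exponentially for one ratio. It makes no assertion about the prefactor.
Parts (a) and (b) support the advice to take $\eta$ of order one: a random split
beats the equal split by a factor $\kappa$ with probability at most
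$2e^{3-\kappa}$. In (c), if $Q,R\succ0$, a Schur complement argument as in Part 2
of Lemma~\ref{lem:real} identifies
\[
 \lambda_0=\lambda_{\min}(R+P^\top Q^{-1}P),\qquad
 \lambda_\infty=\lambda_{\min}(Q+PR^{-1}P^\top).
\]
So the two quasi-static rates bound the area under the entire curve.
\end{remark}

\subsection{A sharp Harnack inequality}
We now bound the height of the peaks. Let $J=\diag(I_n,-I_m)$. For real $\tau$, the
matrix $JA(\tau)$ is symmetric, and the next lemma exploits this structure.

\begin{lemma}\label{lem:count}
Let $JA$ be Hermitian, $c\in\mathbb C$ and $\varrho>0$. Let $N_e$ be the number of
eigenvalues of $A$ in the disc $|\zeta-c|<\varrho$, and let $N_s$ be the number of
singular values of $A-c$ smaller than $\varrho$. Then
\[
 N_e\le N_s+2\min\{n,m\}.
\]
\end{lemma}
\begin{proof}
Replacing $J$ by $-J$ exchanges $n$ and $m$, so it suffices to prove
$N_e\le N_s+2m$. Write $c=c_0+ic_1$. Decreasing $\varrho$ slightly changes neither
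count, so we may assume that $\varrho\ne|c_1|$ and that the boundary circle
contains no eigenvalue.

For real $\zeta$, let $\iota(\zeta)$ be the number of negative eigenvalues of
$J(A-\zeta)$. It equals $m$ near $-\infty$ and $n$ near $+\infty$. It changes only
at eigenvalues of $A$, and by at most $\dim\ker(A-\zeta)$. In particular, $A$ has at
least $n-m$ real eigenvalues, so $N_e\le2m$ if the disc misses the real axis.

Otherwise the disc meets the axis in $(c_0-\ell,c_0+\ell)$, where
$\ell=\sqrt{\varrho^2-c_1^2}$. Put $\iota_\pm=\iota(c_0\pm\ell)$. At least
$(\iota_--m)+(n-\iota_+)$ real eigenvalues lie outside the disc. Hence
\begin{equation}\label{eq:flow}
 N_e\le2m+\iota_+-\iota_- .
\end{equation}

It remains to prove $\iota_+-\iota_-\le N_s$. Let $S=J(A-c_0)$, so that
$Y:=J(A-c)=S-ic_1J$ has the singular values of $A-c$. The Hermitian matrix
\[
 W=\begin{bmatrix}c_1J&S\\S&-c_1J\end{bmatrix}
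\]
maps $(u,iu)$ to $(iYu,Yu)$, and $(iv,v)$ to $(Y^*v,iY^*v)$. The vectors $(u,iu)$
and $(iv,v)$ form complementary orthogonal subspaces. So the eigenvalues of $W$ are
the singular values of $Y$ and their negatives, and $W+\varrho I$ has exactly
$n+m+N_s$ positive eigenvalues. On the other hand, $I\succeq J$ gives
\[
 W+\varrho I\succeq\begin{bmatrix}(\varrho+c_1)J&S\\S&(\varrho-c_1)J\end{bmatrix}.
\]
Congruence by $\diag(\delta I,\delta^{-1}I)$ with
$\delta^4=(\varrho-c_1)/(\varrho+c_1)$ turns the right side into
$\bigl[\begin{smallmatrix}\ell J&S\\S&\ell J\end{smallmatrix}\bigr]$. This matrix
is unitarily equivalent to $(S+\ell J)\oplus(\ell J-S)$, which has
$(n+m-\iota_-)+\iota_+$ positive eigenvalues. Thus $\iota_+-\iota_-\le N_s$, and
\eqref{eq:flow} finishes the proof.
\end{proof}

\begin{thm}\label{thm:harnack}
Let $d=\min\{n+m,\,2n+1,\,2m+1\}$. For every game of dimensions $n,m$ and all
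$\tau\ne\sigma$,
\begin{equation}\label{eq:harnack}
 \min\{r(\tau),r(\sigma)\}\ge
 \tanh\Big(\frac1{2d}\log\frac{\tau+\sigma}{|\tau-\sigma|}\Big)
 \max\{r(\tau),r(\sigma)\}.
\end{equation}
For every $n,m,\tau,\sigma$, equality holds for some game with $r>0$. Moreover,
$\gamma(\theta)\le2d\,\gamma(\pi/4)$ for all $\theta$, and the constant $2d$ is
optimal for every $n,m$.
\end{thm}
\begin{proof}
By continuity, we may assume $Q,R\succ0$ when proving \eqref{eq:harnack}, so that
$r>0$. Let $\lambda$ be an eigenvalue of $A(\tau)$ with $\Re\lambda=r(\tau)$, and
let $\phi$ be a unit eigenvector.

\textbf{Part 1: a small singular value.} The matrix
$T(z)=(A(z)-\lambda)(A(z)+\bar\lambda)^{-1}$ is holomorphic on $\Hp$. It is a
contraction by \eqref{eq:accr}, since
\[
 \|(A+\bar\lambda)\psi\|^2-\|(A-\lambda)\psi\|^2
 =4\Re\lambda\,\Re\langle A\psi,\psi\rangle\ge0 .
\]
As $T(\tau)\phi=0$, the Schwarz lemma gives
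$\|T(\sigma)\phi\|\le|\sigma-\tau|/(\sigma+\tau)$. So the least singular value
$s_0$ of $T(\sigma)$ is at most $e^{-G(\tau,\sigma)}$.

\textbf{Part 2: a small eigenvalue.} Write $A=A(\sigma)$ and $T=T(\sigma)$. For
$0<t<1$, let $N_e(t)$ and $N_s(t)$ count the eigenvalues and the singular values of
$T$ of modulus less than $t$. With $c=(\lambda+t^2\bar\lambda)/(1-t^2)$ and
$\varrho=2t\Re\lambda/(1-t^2)$,
\[
 \|(A-\lambda)\psi\|^2-t^2\|(A+\bar\lambda)\psi\|^2
 =(1-t^2)\big(\|(A-c)\psi\|^2-\varrho^2\|\psi\|^2\big).
\]
Evaluating on eigenvectors shows that $N_e(t)$ is the count $N_e$ of
Lemma~\ref{lem:count}. Comparing the inertia of the two sides shows that $N_s(t)$
is the count $N_s$. For $t>s_0$ we also have $N_e(t)-N_s(t)\le n+m-1$. Therefore
\[
 N_e(t)-N_s(t)\le d-1\qquad\text{for }s_0<t<1 .
\]
Let $t_0\ge s_0$ be the least modulus of an eigenvalue of $T$. If $s_0>0$, the
integrals of $N_e(t)/t$ and $N_s(t)/t$ over $(0,1)$ both equal $-\log|\det T|$.
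Consequently
\[
 \log\frac{t_0}{s_0}\le\int_0^{t_0}N_s(t)\,\frac{dt}t
 =\int_{t_0}^1\big(N_e(t)-N_s(t)\big)\frac{dt}t\le(d-1)\log\frac1{t_0}.
\]
Thus $t_0^d\le s_0$. This also holds when $s_0=0$, because then $t_0=0$.

\textbf{Part 3: comparison of rates.} By Parts 1 and 2, some eigenvalue $\zeta$ of
$A(\sigma)$ satisfies
\[
 \frac{|\Re\zeta-\Re\lambda|}{\Re\zeta+\Re\lambda}
 \le\Big|\frac{\zeta-\lambda}{\zeta+\bar\lambda}\Big|\le e^{-G(\tau,\sigma)/d}.
\]
Since $\Re\zeta\ge r(\sigma)$, we get
$r(\tau)\ge\tanh(G(\tau,\sigma)/2d)\,r(\sigma)$. Exchanging $\tau$ and $\sigma$
proves \eqref{eq:harnack}. The inequality $\tanh(x/d)\ge d^{-1}\tanh x$ then gives
$r(\sigma)\le d\max\{\sigma,1/\sigma\}\,r(1)$. For $\sigma=\tan\theta$, this yields
\[
 \gamma(\theta)=\frac{r(\sigma)}{\sigma+1/\sigma}\le d\,r(1)=2d\,\gamma(\pi/4).
\]

\textbf{Part 4: optimality.} After exchanging the players if necessary, assume
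$n\le m$. Then $\lfloor d/2\rfloor=n$ and $\lceil d/2\rceil\le m$. Take the game of
Lemma~\ref{lem:ext}. Dilate its curve so that the peak lies at one of the two given
points and the other point lies on the side where the lemma gives equality. Add
$m-\lceil d/2\rceil$ decoupled $y$-coordinates, with curvature large enough not to
affect the two rates. This gives equality in \eqref{eq:harnack}.

Finally, take $\tau=1$ and place the peak at $\sigma=\tan\theta$, on whichever side
of $1$ gives equality. Then
\[
 \frac{\gamma(\theta)}{\gamma(\pi/4)}
 =\frac{2}{\sigma+1/\sigma}\coth\frac{G(1,\sigma)}{2d},
\]
which tends to $2d$ as $\sigma\to0$ or $\sigma\to\infty$.
\end{proof}

\begin{remark}
For the Lagrangian of a convex quadratic program with $m$ equality constraints,
tuning the ratio thus gains at most a factor $4m+2$ over the equal split. This
holds for any number of primal variables and any conditioning.
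\end{remark}

\section{Rate curves of the continuous game}\label{sec:mf}
For a smooth positive density $p$, let $L^2_0(p)$ be the space of mean-zero
functions in $L^2(p)$. On this space, the operator
$\cL_p=-p^{-1}\nabla\cdot(p\nabla\,\cdot\,)$ is positive with compact inverse. Let
$\cK:L^2_0(q^*)\to L^2_0(p^*)$ send $v$ to $\int K(\cdot,y)v(y)q^*(y)\,dy$ minus
its mean. Substituting $p=p^*(1+u)$ and $q=q^*(1+v)$ in \eqref{eq:mf} and keeping
the linear terms gives, as in \cite{wc26,anwang},
\[
 \partial_tu=-\eta_x\cL_{p^*}(\beta^{-1}u+\cK v),\qquad
 \partial_tv=-\eta_y\cL_{q^*}(\beta^{-1}v-\cK^*u).
\]
In the variables $(\cL_{p^*}^{-1/2}u,\cL_{q^*}^{-1/2}v)$, this is \eqref{eq:gda}
with
\begin{equation}\label{eq:mfops}
 Q=\beta^{-1}\cL_{p^*},\qquad R=\beta^{-1}\cL_{q^*},\qquad
 P=\cL_{p^*}^{1/2}\,\cK\,\cL_{q^*}^{1/2}.
\end{equation}
The operator $P$ is Hilbert--Schmidt, with
$\|P\|_{HS}^2=\iint|\nabla_x\nabla_yK|^2p^*q^*$. So $A(\tau)$ has compact resolvent.
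The local rate curve $r(\tau)$ is defined as the infimum of the real parts of its
eigenvalues.

\begin{thm}\label{thm:mf}
For every smooth $K$ on a product of flat tori and every $\beta>0$, the local rate
curve belongs to $\cG$. In particular, it satisfies Theorem~\ref{thm:free}.
Conversely, every function in $\cG$ is a locally uniform limit of local rate curves
of pairs $(K,\beta)$ for which $\mathcal X=\mathcal Y$ is the circle.
\end{thm}
\begin{proof}
\textbf{Part 1: truncation.} Write $A(\tau)=D(\tau)+L$ with
$D(\tau)=\diag(Q/\tau,\tau R)$. Compress $P$ to the first $j$ eigenfunctions of $Q$
and of $R$, and let $L_j$ be the resulting skew part. Then $\|L_j-L\|\to0$. The
operator $A_j(\tau)=D(\tau)+L_j$ is the direct sum of the matrix of a finite game,
with rate curve $r_j$, and a diagonal tail. The least eigenvalue of the tail tends
to infinity with $j$, locally uniformly in $\tau$.

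We first bound $r_j$ by the argument of \cite{kahan}. Let $\Lambda+N$ be a Schur
form of the finite matrix, with $\Lambda$ diagonal and $N$ strictly upper
triangular. Its Hermitian part is $\Re\Lambda+\frac12(N+N^*)$. Its skew-Hermitian
part has off-diagonal part $\frac12(N-N^*)$, so
$\|N+N^*\|_{HS}=\|N-N^*\|_{HS}\le2\|L\|_{HS}$. Hence
\begin{equation}\label{eq:rj}
 r_j(\tau)\le\lambda_{\min}(D(\tau))+\|L\|_{HS}.
\end{equation}
In particular, $r_j(\tau)$ is the least real part of an eigenvalue of $A_j(\tau)$
for large $j$, locally uniformly in $\tau$.

Now let $\tau_j\to\tau$. The compact operators
\[
 A_j(\tau_j)^{-1}=\big(I+D(\tau_j)^{-1}L_j\big)^{-1}D(\tau_j)^{-1}
\]
converge in norm to $A(\tau)^{-1}$. Isolated eigenvalues of finite multiplicity are
stable under norm convergence, and the spectrum is upper semicontinuous
\cite[IV.3]{kato}. Thus every eigenvalue of $A(\tau)$ is a limit of eigenvalues of
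$A_j(\tau_j)$, and every finite accumulation point of these is an eigenvalue of
$A(\tau)$. All eigenvalues satisfy $|\Im\lambda|\le\|P\|$, so by \eqref{eq:rj} those
attaining $r_j(\tau_j)$ stay bounded. It follows that $r(\tau)$ is finite and
$r_j(\tau_j)\to r(\tau)$. Hence $r_j\to r$ locally uniformly, and $r\in\cG$ by
Theorem~\ref{thm:main} and Lemma~\ref{lem:cone}(b).

\textbf{Part 2: embedding a finite game.} By Theorem~\ref{thm:main}, it suffices to
approximate the curve of a finite game $(Q_0,P_0,R_0)$. After a small perturbation
and orthogonal changes of variables, $Q_0$ and $R_0$ are diagonal with strictly
increasing positive entries. We use the following statement, which is proved in
Appendix~\ref{app}.

\begin{claim}\label{claim}
Let $0<\lambda_1<\dots<\lambda_n$. There are smooth positive probability densities
$p_\eps$ on the circle such that, as $\eps\to0$, the first $n$ eigenvalues of
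$\eps^{-1}\cL_{p_\eps}$ on $L^2_0(p_\eps)$ tend to $\lambda_1,\dots,\lambda_n$, and
the next one tends to infinity.
\end{claim}

Apply the claim to the entries of $Q_0$ and of $R_0$ with the same $\eps$, and call
the densities $p$ and $q$. Let $e_i$ and $e_j'$ be real orthonormal eigenfunctions
of $\cL_p$ and $\cL_q$, with increasing eigenvalues $\ell_i$ and $\ell'_j$. Set
$\beta=\eps$ and
\[
 K(x,y)=\beta^{-1}\log\frac{q(y)}{p(x)}
 +\sum_{i\le n,\ j\le m}\frac{(P_0)_{ij}}{\sqrt{\ell_i\ell'_j}}\,e_i(x)e'_j(y).
\]
The eigenfunctions have mean zero, so $(p,q)$ solves \eqref{eq:mne}. The first term
of $K$ does not contribute to $\cK$. Hence \eqref{eq:mfops} is the direct sum of the
finite game $(\diag(\ell_i/\eps),P_0,\diag(\ell_j'/\eps))$ and a decoupled tail. As
$\eps\to0$, the finite game tends to $(Q_0,P_0,R_0)$, and the eigenvalues of the tail
tend to infinity locally uniformly in $\tau$. The local rate curves therefore
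converge to the curve of $(Q_0,P_0,R_0)$.
\end{proof}

\section{Discussion}
Up to closure, superharmonicity in the complexified ratio is the only restriction
on how the rate of GDA depends on $\eta$, for quadratic games and for linearized
mean-field games alike. A rate curve may have many tall peaks. However, these peaks
are exponentially narrow, and they can be tall only when both players have many
variables.

Our results concern asymptotic rates in continuous time. They do not control the
prefactors, which can be large near the Jordan blocks of Lemma~\ref{lem:ext}. The
approximating games of Theorem~\ref{thm:main} have large dimension and large
coefficients, and we do not describe the curves that remain when these are bounded.
In the mean-field setting we have studied only the linearization at equilibrium. A
corresponding description for discrete-time GDA remains to be found.

\appendix
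\section{Proof of Claim \ref{claim}}\label{app}
We follow the idea, due to Colin de Verdi\`ere \cite{cdv}, of prescribing low
eigenvalues by letting a continuous problem degenerate to a graph.

\paragraph{A path with the given spectrum.}
Put $\lambda_0=0$. Consider multiplication by $t$ in the basis of orthonormal
polynomials for the uniform measure on $\{\lambda_0,\dots,\lambda_n\}$. With
alternating signs for the basis, this is a symmetric tridiagonal matrix $Z$ with
negative off-diagonal entries and spectrum $\{\lambda_0,\dots,\lambda_n\}$. By
Perron--Frobenius, its kernel is spanned by a positive vector $\psi$. Set
$a_i=\psi_i^2$ and $c_i=-Z_{i-1,i}\psi_{i-1}\psi_i>0$. The substitution
$\xi\mapsto(\psi_i\xi_i)_i$ shows that
\[
 E_0(\xi)=\sum_{i=1}^nc_i(\xi_i-\xi_{i-1})^2
 \quad\text{has eigenvalues }\lambda_0,\dots,\lambda_n\text{ relative to}\quad
 M_0(\xi)=\sum_{i=0}^na_i\xi_i^2 .
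\]

\paragraph{A step density.}
Cut the circle into consecutive arcs $N_0,W_0,N_1,W_1,\dots,N_n,W_n$ of equal
length $h$. Let $w=a_i/h$ on $W_i$, let $w=\eps c_ih$ on $N_i$ for $i\ge1$, and let
$w=\eps^2$ on $N_0$. Denote by $0=\Lambda_0<\Lambda_1\le\cdots$ the eigenvalues of
$E(u)=\eps^{-1}\int w|u'|^2$ relative to $M(u)=\int wu^2$ on $H^1$.

If $u$ equals $\xi_i$ on each $W_i$ and is affine on each $N_i$, then
$E(u)=E_0(\xi)+O(\eps)|\xi|^2$ and $M(u)=M_0(\xi)+O(\eps)|\xi|^2$. The min-max
principle gives $\Lambda_k\le\lambda_k+O(\eps)$ for $k\le n$.

Conversely, fix $B>\lambda_n$ and suppose that $M(u)=1$ and $E(u)\le B$. Let $\xi_i$
be the mean of $u$ on $W_i$, so that $\xi=O(1)$. The integral of $|u'|^2$ is
$O(\eps)$ on $W_i$, $O(1)$ on $N_i$ for $i\ge1$, and $O(1/\eps)$ on $N_0$. Hence
$u=\xi_i+O(\sqrt\eps)$ on $W_i$, and the arcs $N_i$ contribute $O(\eps)$ to $M(u)$.
Using Cauchy--Schwarz on each $N_i$ with $i\ge1$, we obtain
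\[
 M_0(\xi)=1+O(\sqrt\eps),\qquad E_0(\xi)\le E(u)+O(\sqrt\eps),
\]
with constants independent of $u$. For small $\eps$, the linear map
$u\mapsto\xi\in\R^{n+1}$ is therefore injective on the span of the eigenfunctions
with eigenvalue at most $B$. This gives $\Lambda_{n+1}>B$ and, by the min-max
principle, $\lambda_k\le\Lambda_k+O(\sqrt\eps)$ for $k\le n$. Since $B$ is
arbitrary, $\Lambda_{n+1}\to\infty$.

\paragraph{Smoothing.}
Fix $\eps$, and let $w_j$ be mollifications of $w$. They lie between two positive
constants and converge to $w$ almost everywhere. Their eigenvalues satisfy
$\limsup_j\Lambda_k^{(j)}\le\Lambda_k$, as one sees by using the eigenfunctions for
$w$ as test functions. Their first $k+1$ orthonormal eigenfunctions are then bounded
in $H^1$. Along a subsequence realizing $\liminf_j\Lambda_k^{(j)}$, they converge
uniformly, and weakly in $H^1$, to an $M$-orthonormal family. For each fixed linear
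combination $u_j\to u$ of them, $\sqrt{w_j}\,u_j'$ converges weakly to $\sqrt w\,u'$
in $L^2$. Thus $E\le(\liminf_j\Lambda_k^{(j)})M$ on the span of the limits, and so
$\Lambda_k^{(j)}\to\Lambda_k$.

Choose $j$ such that $|\Lambda^{(j)}_k-\Lambda_k|<\eps$ for $k\le n+1$, and set
$p_\eps=w_j/\int w_j$. The normalization does not change $\cL_{p_\eps}$, which
proves the claim. \qed

\end{document}
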